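# Rational Conjugacy in Nonparametric Bayesian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Which priors on probability measures can be updated in closed form, however the observations are binned? We call a prior *rationally conjugate* if, for every finite measurable partition, the predictive probabilities are rational functions of the cell counts. We determine all such priors under two assumptions: the mean measure has no atoms, and every set of positive mean measure has positive probability almost surely. Apart from point masses, they are exactly the priors whose marginals are those of a single Dirichlet process, multiplied by polynomials. If the rational functions have bounded degree, the prior itself is a signed mixture of Dirichlet process posteriors of a fixed sample size. Without the degree bound, this can fail. Assuming only an atomless mean measure, we also show that a random probability measure is discrete, and produces $O(\log n)$ distinct values in $n$ draws, whenever the probability of each event is distributed as a finite mixture of beta laws.

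## 1 Introduction

Ferguson (1973) asked two things of a nonparametric prior: large support, and posteriors that can be handled analytically. The Dirichlet process meets the second demand in a strong sense. Its predictive probabilities remain explicit if the observations are recorded only up to an arbitrary finite partition, as happens with grouped or hashed data (Cai et al., 2018). We ask which other priors have this property.

For parametric models, Orbanz (2009) studies closed-form updates under the name *functional conjugacy*. He shows that, for dominated models with strictly positive prior densities, a mapping from the data to the posterior parameters is a sufficient statistic. Pitman-Koopman theory then leads, under regularity conditions, to exponential families. This argument needs domination and a posterior parameter of finite dimension, and so excludes the Dirichlet process. In infinite dimensions, the posterior can serve as its own parameter, and the mere existence of a mapping says nothing. The form of the mapping has to be restricted.

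Let $P$ be a random probability measure, and suppose that $u_j$ draws from $P$ fall into the $j$th cell of a partition $\mathcal A=(A_1,\dots,A_d)$. The denominator in Bayes' formula and the probability that the next draw falls into $A_j$ are

$$Z(u;\mathcal A)=\mathbb E\prod_{j}P(A_j)^{u_j}\qquad\text{and}\qquad q_j(u)=\frac{Z(u+e_j;\mathcal A)}{Z(u;\mathcal A)}.\tag{1}$$

We require $q_j$ to be a rational function of $u$, that is, to be computable by a fixed sequence of arithmetic operations. The formula may depend on the partition in any way. Our main result shows that, for an atomless mean measure and under a support condition, this requirement produces a Dirichlet process: unless $P$ is deterministic, there is one base measure whose Dirichlet marginals agree with those of $P$ up to polynomial factors.

Earlier characterizations of the Dirichlet process prescribe much more of its structure. They require the predictive probability of a cell to depend on the counts only through the count of that cell and the sample size (Zabell, 1982), or impose the analogous condition on the posterior (Doksum, 1974). Others require linearity (Diaconis and Ylvisaker, 1979; Lo, 1991), or closure under sampling within a given class of normalized random measures (James et al., 2006). Orbanz (2010) constructs conjugate nonparametric models as projective limits of conjugate marginals, and our results can be read as a converse to this construction for multinomial marginals. Rationality has been used as a definition of closed form for maximum likelihood estimators on a finite sample space (Huh, 2014; Duarte et al., 2021).

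The proof embeds the partitions in a convex set of randomized partitions, on which $Z(u;\,\cdot\,)$ is a polynomial. A category argument makes the complexity of the formulas uniform. Generic randomized partitions are then conjugate under automorphisms of the field $\mathbb C$, which allows us to compare the formulas for different partitions.

## 2 Background

### 2.1 Formal Setting

The sample space $\Omega_x$ is Polish, and all sets are Borel. The prior is the law of a random probability measure $P$ on $\Omega_x$, with mean measure $\mu=\mathbb EP$. Given $P$, the observations $X_1,X_2,\dots$ are i.i.d. with law $P$. The number of distinct values among the first $n$ is $K_n$. We use two assumptions:

**(A1)** $\mu$ has no atoms.

**(A2)** If $\mu(A)>0$, then $P(A)>0$ almost surely.

Partitions are finite and ordered. A partition is *proper* if all cells have positive $\mu$-measure. The *marginal* on $\mathcal A$ is the law of $(P(A_1),\dots,P(A_d))$. Identified with their indicator functions, the partitions with $d$ cells form a closed subset of $L^1(\mu)^d$, and hence a complete metric space. Each $Z(u;\,\cdot\,)$ is Lipschitz on this space.

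We write $\mathbb N=\{0,1,\dots\}$, $|u|=\sum_j u_j$, $u_J=\sum_{j\in J}u_j$, $p^u=\prod_jp_j^{u_j}$, and $(a)_n=a(a+1)\cdots(a+n-1)$. For a rational function $R$, $\deg R$ is the degree of the numerator minus that of the denominator.

### 2.2 Mixtures of Dirichlet Processes

A finite signed measure on the simplex has *type* $(\gamma,N)$ if it has density $Q(p)\prod_jp_j^{\gamma_j-1}$ for a polynomial $Q$ of degree at most $N$. We may take $Q=\sum_{|k|=N}c_kp^k$ homogeneous. The moments are then

$$W_Q(u)\,\frac{\prod_j\Gamma(u_j+\gamma_j)}{\Gamma(|u|+|\gamma|+N)},\qquad W_Q(u)=\sum_{|k|=N}c_k\prod_j(u_j+\gamma_j)_{k_j}.\tag{2}$$

For a probability measure of this type, $q_j$ is therefore a quotient of polynomials of degree at most $N+1$. For positive $\gamma_j$, merging cells adds the corresponding $\gamma_j$ and preserves $N$.

Let $\alpha$ be a finite measure with total mass $\theta>0$, and $\mathrm{DP}(\alpha)$ the Dirichlet process. For a finite symmetric signed measure $M$ on $\Omega_x^N$, put

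$$\Pi_{\alpha,M}=\int \mathrm{DP}(\alpha+\delta_{x_1}+\dots+\delta_{x_N})\,M(dx).\tag{3}$$

For a probability measure $M$, this is a mixture in the sense of Antoniak (1974). If all $\alpha(A_j)>0$, the marginal of (3) on $\mathcal A$ has type $(\alpha(\mathcal A),N)$, where $\alpha(\mathcal A)=(\alpha(A_j))_j$.

The next lemma rests on two known spectral computations (Griffiths, 1979; Khare and Zhou, 2009).

**Lemma 1.** *(a) Let $\gamma_j>0$, $|\gamma|=\theta$, and $L=\sum_{i,j}p_i(\delta_{ij}-p_j)\partial_i\partial_j+\sum_j(\gamma_j-\theta p_j)\partial_j$. A law on the simplex has type $(\gamma,N)$ if and only if*

$$\mathbb E\Big[\prod_{k=0}^N\big(L+k(k+\theta-1)\big)\,p^u\Big]=0\qquad\text{for all }u\in\mathbb N^d.\tag{4}$$

*(b) Let $\alpha$ be equivalent to $\mu$. If the marginal of $P$ on every proper partition with at most $d$ cells has type $(\alpha(\mathcal A),N)$, then the prior agrees with $\Pi_{\alpha,M}$ on all partitions with at most $d$ cells. Here $M$ has total mass one and depends only on $\alpha$ and the law of $(X_1,\dots,X_N)$.*

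*Proof.* (a) The operator $L$ multiplies the orthogonal polynomials of degree $k$ for the Dirichlet law by $-k(k+\theta-1)$. Hence (4) says that all those of degree greater than $N$ have mean zero. This is equivalent to the claim, since moments determine measures on the simplex.

(b) Let $TM$ be the signed law of $N$ observations under $\Pi_{\alpha,M}$. On a partition, the adjoint of $T$ acts on polynomials in the counts. It multiplies a polynomial of degree $k\le N$ by

$$\tau_k=N(N-1)\cdots(N-k+1)/(\theta+N)_k\ne0,$$

up to terms of lower degree. Thus $\prod_{k=0}^N(T-\tau_k)=0$ on symmetric signed measures, and $T$ has an inverse which is a polynomial in $T$.

Choose $M$ so that $TM$ is the law of $(X_1,\dots,X_N)$. Then $M$ has mass one and its coordinates avoid $\mu$-null sets, so null cells can be ignored. Two measures of the same type $(\gamma,N)$ with equal moments up to order $N$ coincide. □

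### 2.3 Hypergeometric Terms

**Theorem 1** (Ore-Sato; see Sato et al., 1990; Abramov and Petkovšek, 2002)**.** *Let $w_1,\dots,w_d$ be non-zero rational functions on $\mathbb C^d$ with $w_i(u)w_j(u+e_i)=w_j(u)w_i(u+e_j)$. Then $w_j(u)=\Psi(u+e_j)/\Psi(u)$ for a function*

$$\Psi(u)=c^u\,R(u)\prod_\ell\Gamma_\ell(\ell(u)).\tag{5}$$

*Here $R$ is rational, $\ell$ runs through finitely many pairwise non-proportional primitive integer linear forms, and each $\Gamma_\ell(z)$ is a finite product of factors $\Gamma(z+a)^{\pm1}$.*

By the reflection formula, the sign of each $\ell$ can be prescribed. We also use two standard facts about fields. Every isomorphism between countable subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$. A number fixed by all automorphisms over a countable subfield belongs to that subfield.

## 3 Rational Conjugacy

**Formal definition.** We clear denominators, so that the formula for $q_j$ may fail on an algebraic set of count vectors.

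**Definition 1.** A law on the simplex with moments $Z(u)$ has a *rational rule* of degree at most $D$ if, for each $j$, there are polynomials $F_j,G_j$ of degree at most $D$, not both zero, with

$$G_j(u)\,Z(u+e_j)=F_j(u)\,Z(u)\qquad\text{for all }u\in\mathbb N^d.\tag{6}$$

The prior is *rationally conjugate* if its marginal on every proper partition has a rational rule of some degree.

**Theorem 2** (Classification)**.** *Assume (A1) and (A2), and that $P$ is not almost surely equal to $\mu$. The following are equivalent.*

*(i) The prior is rationally conjugate.*

*(ii) There is a finite measure $\alpha$, equivalent to $\mu$, such that the marginal on every proper partition $\mathcal A$ has a polynomial density with respect to the Dirichlet law with parameter $\alpha(\mathcal A)$.*

*(iii) There is a finite measure $\alpha$, equivalent to $\mu$, such that for every $d$, the prior agrees with some signed mixture $\Pi_{\alpha,M}$ on all partitions with at most $d$ cells.*

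In (iii), $N$ and $M$ may depend on $d$. A bound on the degree removes this dependence.

**Theorem 3** (Bounded degree)**.** *Under the assumptions of Theorem 2, the marginals have rational rules of uniformly bounded degree if and only if the prior equals $\Pi_{\alpha,M}$ for some $N$, $M$, and $\alpha$ equivalent to $\mu$. If the degrees are at most $D\ge1$, one can take $N=(D-1)^2$.*

The case $D=1$ gives the Dirichlet process. The third result concerns single events and a wider class of formulas. It does not need (A2). A sequence is of *gamma type* if, for large $n$, it is a finite linear combination of finite products of ratios $\Gamma(n+a)/\Gamma(n+b)$ with $a,b\in\mathbb C$. Examples are the moments of finite mixtures of beta laws and of products of independent beta variables.

**Theorem 4** (Discreteness)**.** *Assume (A1). Suppose that $(\mathbb EP(A)^n)_n$ is of gamma type for every set $A$, or merely for all $A$ in some ball of the metric $\mu(A\triangle A')$. Then $\mathbb Ee^{K_n}=O(n^C)$ for some $C<\infty$. Almost surely, $K_n=O(\log n)$, $P$ is discrete, and its ranked weights are $O(e^{-ck})$ in the rank $k$, for some $c>0$.*

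This extends the discreteness of the Dirichlet process (Ferguson, 1973; Blackwell, 1973). We do not classify all priors that satisfy the hypothesis of Theorem 4.

**Discussion of assumptions.** Assumption (A1) cannot be dropped from Theorem 2. On three points, let $S\sim\mathrm{Beta}(a,b-a)$ and $V\sim\mathrm{Beta}(b,b)$ be independent, with $0<a<b$, and put $P=(SV,S(1-V),1-S)$. This law, of the kind introduced by Connor and Mosimann (1969), has a rational rule. Since $\mathbb E(SV)^n=(a)_n/(2b)_n$, all its two-cell marginals are beta laws. Its density, however, contains the factor $(p_1+p_2)^{a-2b}$.

Assumption (A2) excludes priors such as the average of two independent random point masses, for which (6) holds for degenerate reasons. It also matters that all partitions are admitted: a Pólya tree has a rational rule on each level of its defining tree, and can be supported on densities (Lavine, 1992). Finally, the degree bound in Theorem 3 is a real restriction.

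**Proposition 1.** *For every non-zero atomless finite measure $\alpha$, there is a rationally conjugate prior equivalent to $\mathrm{DP}(\alpha)$ whose rules have unbounded degree.*

**Consequences for nonparametric models.** The domination assumed in the parametric theory is incompatible with rational conjugacy in the present setting.

**Corollary 1.** *Under the assumptions of Theorem 2, let the prior be rationally conjugate. Then $P$ is almost surely discrete, and no $\sigma$-finite measure dominates $P$ almost surely. Moreover, $(K_n-\theta\log n)/\sqrt{\theta\log n}$ converges in law to a standard normal variable, where $\theta=\alpha(\Omega_x)$.*

Thus no non-degenerate prior on strictly positive Lebesgue densities is rationally conjugate. Neither is a Pitman-Yor process with positive discount and atomless base measure (Pitman and Yor, 1997), for which $K_n$ grows like a power of $n$.

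## 4 Proofs

### 4.1 Soft Partitions

A *soft partition* is a vector $g=(g_1,\dots,g_d)$ of non-negative Borel functions with sum one. Given $P$, color its atoms independently, giving an atom at $x$ color $j$ with probability $g_j(x)$. Let $p_j(g)$ be the mass of the atoms of color $j$, plus the integral of $g_j$ against the atomless part of $P$. Put $Z(u;g)=\mathbb E\,p(g)^u$. If $c\in\{1,\dots,d\}^n$ is a word with letter counts $u$, then

$$Z(u;g)=\mathbb E\Big[\mathbb I\{c_i=c_l\text{ whenever }X_i=X_l\}\ {\prod_i}^{*}g_{c_i}(X_i)\Big],\tag{7}$$

where the starred product has one factor for each distinct value among $X_1,\dots,X_n$. Hence $Z(u;g)$ is a polynomial on every finite-dimensional affine family of $g$.

**Lemma 2.** *Assume (A1), let $\alpha\ll\mu$ be finite, and write $z(g)=\big((Z(u;g))_u,(\int g_j\,d\alpha)_j\big)$. Let $E_1,E_2,\dots$ be closed in the product topology, and suppose that their union contains $z(\mathcal A)$ for all partitions $\mathcal A$ in some ball. Then there are an index $r$ and a ball centered at a partition such that $z(g)\in E_r$ for all soft partitions in that ball. If $E_r$ is defined by polynomial equations, then $z(g)\in E_r$ for all soft partitions.*

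*Proof.* We first approximate a given $g$ by partitions. Let $\mathcal C_k$ be refining finite partitions that generate the Borel sets. Color the cells $C\in\mathcal C_k$ independently, using the $\mu$-averages of the $g_j$ over $C$ as probabilities. Null cells are colored arbitrarily. Let $\mathcal A^k$ be the partition by color.

By martingale convergence and (7), the mean of $Z(u;\mathcal A^k)$ tends to $Z(u;g)$. Its variance is at most the probability that two independent samples of size $|u|$, drawn from independent copies of $P$, meet a common cell. This is at most $|u|^2\sum_C\mu(C)^2$, which tends to zero by (A1). In the same way, $\int_{A_j^k}f\,d\mu\to\int g_jf\,d\mu$ in probability for every $f\in L^1(\mu)$.

Passing to an almost surely convergent subsequence gives partitions with $z(\mathcal A^k)\to z(g)$. The distance to a fixed partition $\mathcal A^0$ is a constant plus a sum of integrals of the kind just considered. We can therefore also arrange that $\|\mathcal A^k-\mathcal A^0\|\to\|g-\mathcal A^0\|$.

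By Baire's theorem, some $E_r$ contains $z(\mathcal A)$ for all partitions in an open ball around some $\mathcal A^0$. The approximation extends this to the soft partitions in the ball. For arbitrary $g$, the coordinates of $z((1-s)\mathcal A^0+sg)$ are polynomials in $s$. Polynomial equations that hold for small $s>0$ therefore hold at $s=1$. □

When no measure $\alpha$ is specified, we apply the lemma with $\alpha=0$.

### 4.2 Proof of Theorem 4

For integers $r,r'\ge1$, consider the sequences which for $n\ge r$ have the form

$$\sum_{k=1}^rc_k\prod_{i=1}^r\frac{(a_{ki})_{n-r}}{(b_{ki})_{n-r}},\tag{8}$$

where all parameters have modulus at most $r'$ and $\operatorname{Re}b_{ki}\ge1$. These sets of sequences are closed, and they cover all sequences of gamma type. By Lemma 2, there are a set $A^0$ and $\delta>0$ with the following property. If $f=\delta+(1-2\delta)\mathbb I_{A^0}$ and $f_s=1-s(1-f)$, then

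$$m_n(s)=\mathbb E\ {\prod_{i\le n}}^{*}f_s(X_i)$$

has the form (8) for all $s$ slightly below one.

Each $m_n$ is a polynomial. Let $\mathbb F$ be the countable field generated by the coefficients of all $m_n$. Choose $s_0$ slightly below one and $s_1<-2/\delta$, both transcendental over $\mathbb F$. Some automorphism of $\mathbb C$ fixes $\mathbb F$ and maps $s_0$ to $s_1$.

Applying it to (8) shows that $m_n(s_1)$ has the same form, with new parameters that do not depend on $n$. None of the new $b_{ki}$ lies in $-\mathbb N$. Hence $m_n(s_1)=O(n^C)$ for some $C$. Since $f_{s_1}\ge3$, we obtain $\mathbb Ee^{K_n}=O(n^C)$.

Jensen's and Markov's inequalities and the Borel-Cantelli lemma show that both $K_n$ and $\mathbb E[K_n|P]$ are almost surely $O(\log n)$. If $w_0$ is the mass of the atomless part of $P$, then

$$\mathbb E[K_n|P]\ge nw_0+(1-e^{-1})\,\#\{x:P\{x\}\ge1/n\}.$$

The remaining claims follow. □

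### 4.3 A Single Partition

Let $\pi$ be a law on the open simplex with a rational rule, where $d\ge2$. Its moment function $Z(u)$ is bounded and holomorphic for $\operatorname{Re}u_j>0$. It is continuous and positive for real $u\ge0$. By Carlson's theorem, applied in each variable, (6) extends to all these $u$. In particular, $q_j=F_j/G_j$ is a well-defined rational function.

Call $J\subset\{1,\dots,d\}$ *active* if $1<|J|<d$ and, for some $j\in J$ and $c\in\mathbb C$, the orders of $q_j$ along the hyperplanes $u_J=z$, $z\in c+\mathbb Z$, have non-zero sum. Poles count with negative order. Two sets *cross* if they intersect and neither contains the other.

**Lemma 3.** *Suppose that the support of $\pi$ is Zariski dense in the hyperplane $|p|=1$.*

*(a) No two active sets cross.*

*(b) If no set is active, then*

$$q_j(u)=\frac{u_j+\gamma_j}{|u|+\gamma_0}\,\frac{R(u+e_j)}{R(u)},\qquad\gamma_0=\gamma_1+\dots+\gamma_d+\deg R,\tag{9}$$

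*where $\gamma_1,\dots,\gamma_d\ge0$, and $R$ is rational with no zero or pole along any hyperplane $u_j=z$ or $|u|=z$. These conditions determine the $\gamma_j$, and they determine $R$ up to a constant factor. Every polar hypersurface of $R$ is a hyperplane $u_J+\gamma_J=k$ with $k\in\mathbb Z$ and $1<|J|<d$.*

*(c) If $R$ in (b) is a polynomial, then $\pi$ has type $((\gamma_1,\dots,\gamma_d),\deg R)$.*

The proof examines extreme translates of a pole, a device familiar from the search for rational solutions of recurrences (Abramov, 1989).

*Proof. Step 1: A difference equation.* Along a sample from the mixture, the relative frequencies and the predictive probabilities both converge almost surely to $p$. Let $F_j^0,G_j^0$ be the homogeneous parts of degree $\max(\deg F_j,\deg G_j)$. Then (6) gives $G_j^0(p)p_j=F_j^0(p)$ on the support, and so on the whole hyperplane. The leading homogeneous part of $q_j$ is therefore $u_j/|u|$.

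Apply Theorem 1 to $w_j=q_j|u|/u_j$. The leading part of $w_j$ is $c_j\prod_\ell\ell(u)^{m_\ell\ell(e_j)}$, where $m_\ell$ is the sum of the exponents in $\Gamma_\ell$. Since it equals one, $c_j=1$ and $m_\ell=0$. Thus $\Psi$ is *balanced*, by which we mean a non-zero rational function times a finite product of ratios $\Gamma(\ell+a)/\Gamma(\ell+b)$. With the conventions $e_0=0$ and $u_0=-|u|$, the identity $\sum_j q_j=1$ becomes

$$\sum_{j=0}^du_j\,\Psi(u+e_j)=0.\tag{10}$$

*Step 2: Partial sums of (10).* For non-empty $C\subset\{0,\dots,d\}$, let $V_C$ be the span of the vectors $e_i-e_j$ with $i,j\in C$. The form $u_C$ vanishes on $V_C$. If $C$ is a proper subset, then $u_C=\pm u_J$ for a non-empty $J\subset\{1,\dots,d\}$.

Fix $i\in C$. Let $H$ be an irreducible variety invariant under translation by $V_C$. Let $\psi$ be a balanced function on $H+e_i$ whose forms $\ell$ are non-constant there. Suppose that

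$$\sum_{j\in C}u_j\,\psi(u+e_j)=0\qquad\text{on }H.\tag{11}$$

We claim that $u_C$ is constant on $H$, and that

$$u_C+{\sum}'(a-b)\in\mathbb Z,\tag{12}$$

where the sum runs over the ratios whose form does not vanish on $V_C$.

This is clear if $|C|=1$. Otherwise, take generic $u^*\in H$ and $v\in V_C$, and put $u=u^*+tv$. Let $\psi_0$ be the leading homogeneous part of the rational factor on $u^*+e_i+V_C$, multiplied by $\prod'\ell^{a-b}$. Then

$$\frac{\psi(u+e_j)}{\psi(u+e_i)}=1+t^{-1}\,\partial_{e_j-e_i}\log\psi_0(v)+O(t^{-2}).$$

Insert this into (11) and let $t\to\infty$. Since $\sum_{j\in C}v_j(e_j-e_i)=v$, Euler's identity shows that $-u_C^*$ is the degree of homogeneity of $\psi_0$. This proves (12) on a Zariski open subset of $H$. There $u_C$ takes only countably many values, so it is constant.

*Step 3: The gamma factors.* Fix $\ell$ and a class $c+\mathbb Z$. Let $o(z)$ be the order of $\Psi$ along $\ell(u)=z$, for $z$ in this class. The function $o$ is eventually constant in both directions. If $o(-\infty)=o(+\infty)$ for every class, then $\Gamma_\ell$ is rational, and we absorb it into $R$.

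Suppose that $o(-\infty)>o(+\infty)$ for some class. Then $o$ has a least minimizer $z_0$. Let $C$ be the set of $j\in\{0,\dots,d\}$ for which $\ell(e_j)$ is maximal, and take $i\in C$. Along $H=\{\ell(u+e_i)=z_0\}$, the terms of (10) with $j\notin C$ have order greater than $o(z_0)$. The leading Laurent coefficient $\psi$ of $\Psi$ along $\ell=z_0$ thus satisfies (11). By Step 2, $u_C$ is constant on $H$, so $\ell=\pm u_J$ for some $J$. The opposite inequality is treated by using $-\ell$.

We may therefore assume that all forms in (5) are of the kind $u_J$. For $1<|J|<d$ and $j\in J$, the order of $q_j$ along $u_J=z$ is $o(z+1)-o(z)$. Such a form is hence present exactly when $J$ is active.

*Step 4: Proof of (a).* Let $J$ and $J'$ be active and crossing. Since $\Psi$ is balanced, each of $u_J,u_{J'}$ has a class with $o(-\infty)>o(+\infty)$. Step 3, applied to $u_J$, gives a solution $\psi$ of (11) with $C=J$ on a hyperplane $u_J=\text{const}$.

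Because the sets cross, the only non-zero forms $u_{J''}$ in the span of $u_J$ and $u_{J'}$ are these two. The orders of $\psi$ along $u_{J'}=z$ therefore have the same limits as those of $\Psi$. Take the leading coefficient once more, at the least minimizer. This gives a solution of (11) with $C=J\cap J'$, on an affine space defined by fixing $u_J$ and $u_{J'}$. But $u_{J\cap J'}$ is not constant on that space, contradicting Step 2.

*Step 5: Proof of (b).* The function $\Xi=\Psi\prod_{j\ge1}\Gamma(u_j)/\Gamma(|u|)$ has shift quotients $q_j$, and satisfies $\sum_{j\ge1}\Xi(u+e_j)=\Xi(u)$. By this equation, its order along $u_j=z$ cannot decrease when $z$ increases by one. Since $\Psi$ is balanced, the increments, summed over all $z\in\mathbb C$, equal one. There is thus a single increment, at a point $z=-\gamma_j$. Likewise, the order along $|u|=z$ has a single decrement, at $z=-\gamma_0$. As no set is active,

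$$\Xi(u)=R(u)\,\frac{\prod_{j\ge1}\Gamma(u_j+\gamma_j)}{\Gamma(|u|+\gamma_0)}\tag{13}$$

for a new rational function $R$, with no zero or pole along these hyperplanes.

The $\gamma_j$ can be read off from the factors of the $q_j$, and so are unique and real. A periodic rational function is constant, which gives the uniqueness of $R$. Positivity of $q_j$ on the positive orthant gives $\gamma_j\ge0$ for $j\ge1$. Comparing leading terms in

$$\sum_{j\ge1}(u_j+\gamma_j)R(u+e_j)=(|u|+\gamma_0)R(u)\tag{14}$$

shows that every non-zero rational solution has degree $\gamma_0-\sum_{j\ge1}\gamma_j$.

Let $H_0$ be an irreducible polar hypersurface of $R$. If it is invariant under translation by $v\in\mathbb Z^d$, then its defining polynomial is invariant under $\mathbb Cv$. The quotient of $\mathbb Z^d$ by the stabilizer of $H_0$ is therefore torsion-free and non-zero. Choose a homomorphism $\xi:\mathbb Z^d\to\mathbb R$ whose kernel is this stabilizer.

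Replace $H_0$ by the polar translate $H_0+v$ with least $\xi(v)$. Let $C$ be the set of $j\in\{0,\dots,d\}$ maximizing $\xi(e_j)$, and take $i\in C$. Along $H=H_0-e_i$, only the terms of (10) with $j\in C$ can have poles. Their leading coefficients satisfy (11). Hence $H_0$ is a hyperplane $u_J=\text{const}$, necessarily with $1<|J|<d$. Repeating the argument with $\xi(v)=v_J$ gives $C=J$, and (12) becomes $u_J+\gamma_J\in\mathbb Z$.

*Step 6: Proof of (c).* The function $Z/\Xi$ is periodic. Consequently,

$$Z(u)/Z(u^0)=\Xi(u)/\Xi(u^0)\tag{15}$$

for large lattice points $u\ge u^0$ at which $R$ is regular, provided $R(u^0)\neq0$. This holds whether or not $R$ is a polynomial.

If $R$ is a polynomial with leading form $Q$, then $W_Q$ from (2) also solves (14). The difference $R-W_Q$ has smaller degree, and so vanishes. By (15), $p^{u^0}\pi$ has the same moments as a multiple of $p^{u^0}Q(p)\prod_jp_j^{\gamma_j-1}dp$. This proves (c). □

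### 4.4 Proof of Theorem 2

The implications (iii) ⇒ (ii) ⇒ (i) follow from Sec. 2.2. Assume (i).

*Step 1: All soft partitions have rational rules.* For fixed $d$ and $D$, (6) is a homogeneous linear system for finitely many coefficients. It has a non-zero solution exactly when its maximal minors vanish. A partition with a null cell $A_i$ satisfies (6) with $G_j=0$ and $F_j=u_i$. Lemma 2 therefore shows that the law of $p(g)$ has a rational rule for every soft partition $g$.

If $\int g_j\,d\mu>0$, then $p_j(g)>0$ almost surely. Indeed, some set $\{g_j>\delta\}$ with $\delta>0$ splits into infinitely many sets of positive $\mu$-measure. By (A2), it carries atomless mass or infinitely many atoms of $P$. In the latter case, one of these atoms receives color $j$ almost surely.

*Step 2: Two cells.* For a function $f$ with values in $[0,1]$ and $0<\int f\,d\mu<1$, write $p(f)=p_1(f,1-f)$. If its law has finite support, then it is a point mass, by (6) and the linear independence of distinct exponentials over the polynomials. Otherwise, Lemma 3 applies with $d=2$, where $R$ has no poles. The density of $p(f)$ is then

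$$x^{a(f)-1}(1-x)^{a(1-f)-1}Q(x),\qquad Q(0)Q(1)\ne0,\tag{16}$$

with a polynomial $Q$ and positive exponents $a(f)$, $a(1-f)$.

Since $P$ is not deterministic, $P(A)$ has positive variance for some $A$, and hence for all $A$ in a ball. For these sets, (16) shows that the moments are of gamma type. By Theorem 4, $P$ is discrete and $\mathbb EK_n=O(\log n)$. Every set of positive $\mu$-measure thus contains infinitely many atoms almost surely. In particular, (16) holds whenever $0<f<1$ on a set of positive measure. By (7),

$$a(f)=-\lim_{n\to\infty}\frac1{\log n}\log\mathbb E\ {\prod_{i\le n}}^{*}(1-f(X_i)).\tag{17}$$

So $a$ is non-decreasing in $f$. For constants $t$, Jensen's inequality gives $a(t)\le-C'\log(1-t)$, which tends to zero with $t$.

*Step 3: Generic soft partitions have no active sets.* Fix a proper partition $(B_1,\dots,B_m)$ and $d\ge3$. Let $\Lambda$ be the affine space of complex $m\times d$ matrices $\lambda$ with row sums one, and put

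$$g_j=\sum_i\lambda_{ij}\mathbb I_{B_i}.$$

By (7), each $Z(u;\lambda)=Z(u;g)$ with $u\in\mathbb N^d$ is a polynomial in the entries of $\lambda$. Let $\mathbb F$ be the countable field generated by all their coefficients. Call $\lambda$ *generic* if its entries are positive and those of its first $d-1$ columns are algebraically independent over $\mathbb F$.

For positive $\lambda$, the conditional support of $p(g)$ given $P$ contains the mass vector of every coloring of the atoms. Choose $d-1$ disjoint infinite sets of atoms. Give color $j$ to one atom of the $j$th set, and color $d$ to all other atoms. The resulting vectors $(p_1,\dots,p_{d-1})$ form a product of infinite sets. The support of $p(g)$ is therefore Zariski dense, and Lemma 3 applies.

Any two generic matrices are related by an automorphism of $\mathbb C$ over $\mathbb F$. This automorphism carries the moments of the first to those of the second, and hence, coefficient by coefficient, the functions $q_j$ as well. All generic matrices thus have the same active sets.

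Permuting the columns preserves genericity, so the collection of active sets is invariant under permutations. Every $J$ with $1<|J|<d$ crosses a set of the same size. By Lemma 3(a), no set is active.

Hence (9) holds. By uniqueness, the $\gamma_j$ and the coefficients of a normalized $R$ belong to $\mathbb F(\lambda)$. They are given by the same rational functions of $\lambda$ at all generic points.

*Step 4: The base measure.* For $t\in(0,1)^m$, write $f=\sum_it_i\mathbb I_{B_i}$ and $a(t)=a(f)$. By (16), for large $n$,

$$\rho(n):=\frac{\mathbb E\,p(f)^{n+1}}{\mathbb E\,p(f)^{n}}=\frac{n+a(t)}{n+a(t)+a(1-t)}\,\frac{r(n+1)}{r(n)}\tag{18}$$

with $r$ rational. The values of $\rho$ at large integers lie in $\mathbb F(t)$. So do its coefficients, and so does $a(1-t)=\lim n(1-\rho(n))$. By conjugation, $a$ agrees with one fixed rational function over $\mathbb F$ at all $t$ whose coordinates are algebraically independent over $\mathbb F$.

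This function is positive at these points and tends to zero at the origin. It is therefore non-constant, and its values at these points are not integers.

Let $t^j$ be the $j$th column of a generic $\lambda$, and choose $v$ in general position in the positive orthant. By continuity of $Z$, the ratio (18) for $t=t^j$ is the limit of $q_j(ne_j+\varepsilon v)$ as $\varepsilon\downarrow0$. By (9), it equals

$$\frac{n+\gamma_j}{n+\gamma_0}\,\frac{\tilde r(n+1)}{\tilde r(n)},$$

where $\tilde r(n)$ is the leading Laurent coefficient of $R(ne_j+\varepsilon v)$ at $\varepsilon=0$. Compare zeros and poles modulo $\mathbb Z$. Since $a(1-t^j)\notin\mathbb Z$, we find

$$\gamma_j-a(t^j)\in\mathbb Z,\qquad\gamma_0-a(t^j)-a(1-t^j)\in\mathbb Z.$$

These differences are rational functions over $\mathbb F$ with an integer value at a generic point, so they are constant.

Thus $\gamma_0$ is a function of $t^1$ alone and also of $t^2$ alone. These columns vary independently because $d\ge3$, so $\gamma_0$ is constant. By (9), $\sum_ja(t^j)$ is constant as well. Differentiation gives $\nabla a(t^1)=\nabla a(t^2)$, so the rational function $a$ is affine. Its limit at the origin is zero, and hence

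$$a(t)=\sum_i\alpha_it_i.$$

Monotonicity extends this identity to all $t\in(0,1)^m$. It also gives $\alpha_i/2\ge a(\mathbb I_{B_i}/2)>0$.

Put $\alpha(B_i)=\alpha_i$, and $\alpha(B)=0$ for null sets. Passing to common refinements shows that this defines a finitely additive set function, with

$$\alpha(B)=4a(\tfrac14+\tfrac14\mathbb I_B)-4a(\tfrac14).$$

By (17), $\alpha$ is a pointwise limit of continuous functions on a complete metric space. It therefore has a point of continuity $B^0$. Since $\alpha(E)=\alpha(B^0\cup E)-\alpha(B^0\setminus E)$, we have $\alpha(E)\to0$ as $\mu(E)\to0$. So $\alpha$ is a finite measure equivalent to $\mu$.

Writing $\alpha(g_j)=\int g_j\,d\alpha$, we have $\gamma_j=\alpha(g_j)+k_j$ with constant integers $k_j$. These are non-negative, since $\gamma_j\ge0$ and $\alpha(g_j)$ can be arbitrarily small.

*Step 5: $R$ is a polynomial in $u$.* Otherwise, by Lemma 3(b), the denominator of $R(u,\lambda)$ in lowest terms has a factor

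$$h(u,\lambda)=u_J+\sum_{j\in J}\alpha(g_j)+k,\qquad 1<|J|<d,\quad k\in\mathbb Z.$$

Fix a large lattice point $u^0$ at which $R$ is regular and non-zero. For lattice points $u\ge u^0$ outside a proper algebraic set, (15) gives

$$Z(u;\lambda)=\frac{Z(u^0;\lambda)}{R(u^0,\lambda)}\,R(u,\lambda)\,\frac{\prod_j(\gamma_j+u_j^0)_{u_j-u_j^0}}{(\gamma_0+|u^0|)_{|u|-|u^0|}}.\tag{19}$$

This holds at generic $\lambda$, and therefore as an identity of rational functions on $\Lambda$.

Consider the hyperplane $H_u=\{\lambda:h(u,\lambda)=0\}$. For $u$ outside a further proper algebraic set, $R(u,\cdot)$ has a pole along $H_u$. If $u_J$ is large, the first factor in (19) has no zero along $H_u$, since it does not depend on $u$.

The last factor has no zero there either. Its denominator is constant in $\lambda$. The function $\alpha(g_j)$ is constant on $H_u$ only if $J$ is the complement of $\{j\}$, and then its value is $\theta+u_J+k>0$. Hence $Z(u;\cdot)$ has a pole. This is impossible, because it is a polynomial.

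*Step 6: Return to partitions.* By Lemma 3(c), the law of $p(g)$ has type $(\gamma,\deg R)$ for generic $\lambda$. The probability that $p_j(g)<\varepsilon$ is then $O(\varepsilon^{\gamma_j})$. Hence $\alpha(g_j)=a(g_j)\ge\gamma_j$, and $k_j=0$.

Thus (4) holds with $\gamma_j=\alpha(g_j)$ and $N=\deg R$. These equations are polynomial in $\lambda$, so they hold throughout $\Lambda$. Taking $m=d$ and $\lambda$ the identity matrix proves (ii) for $d\ge3$. Merging cells gives the case $d=2$.

Finally, fix $d$ and apply Lemma 2 to the sets defined by (4), one for each $N$. The proper partitions form an open set, so a single $N$ serves for all of them. Lemma 1(b) gives (iii). □

### 4.5 Proof of Theorem 3

A mixture (3) has rules of degree at most $N+1$. Conversely, let the degrees be at most $D$. By Lemma 2, this bound also holds for soft partitions. Consider the polynomial $R$ of Sec. 4.4 at a generic $\lambda$, with $m=d>2D$. We show that $\deg R\le(D-1)^2$.

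A *$j$-chain* is a family $\{h(u+ie_j):i\in\mathbb Z\}$, where $h$ is an irreducible factor of $R$ that involves $u_j$. Its *weight* is $\deg h$ times the largest multiplicity in $R$ of any of its members. Each $j$-chain contributes at least its weight to the degree of the reduced numerator of $R(u+e_j)/R(u)$. By (9), the weights of the $j$-chains sum to at most $D-1$.

As in Step 3 above, conjugation shows that two collections are invariant under permutations of the variables. The first consists of the sets of variables on which the factors of $R$ depend. The second consists of the primitive integer forms $\ell$, up to sign, for which $R$ has a factor $\ell+c$.

No factor depends on only one variable. If a factor omitted a variable, there would thus be at least $d-1$ different $1$-chains. So every factor involves all variables.

A factor $\ell+c$ cannot have $\ell$ proportional to $|u|$. Its permutations would therefore give at least $d/2$ non-proportional forms, and again too many $1$-chains. So there are no such factors.

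Let $h$ be an irreducible factor. There is a $j$ such that $e_1$ and $e_j$ are linearly independent modulo the stabilizer of $h$ in $\mathbb Z^d$. Otherwise, the stabilizer would have rank $d-1$, and $h$ would be a multiple of some $\ell+c$. Distinct members of the $1$-chain of $h$ that divide $R$ then lie in distinct $j$-chains, so there are at most $D-1$ of them. Summing over the $1$-chains gives $\deg R\le(D-1)^2$.

Every proper partition has a proper refinement with more than $2D$ cells. By Step 6 above, its marginal has type $(\alpha(\mathcal A),(D-1)^2)$. The measure $M$ of Lemma 1(b) then serves for all partitions, and the marginals determine the prior. □

### 4.6 Proofs of Corollary 1 and Proposition 1

*Proof (Corollary 1).* Discreteness was shown in Step 2 of Sec. 4.4. The atoms of a dominating measure would form a fixed countable set carrying $P$, contrary to (A1).

Take $\Pi_{\alpha,M}$ from Theorem 2(iii) with $d=2$. Color the cells of $\mathcal C_k$ independently with probabilities $t$ and $1-t$. The average of $\mathbb EP(A_1^k)^n$ tends to $\mathbb Et^{K_n}$, both under the prior and under each Dirichlet process in the mixture. The law of $K_n$ is therefore the corresponding signed mixture.

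Under each of these Dirichlet processes, $K_n$ differs by at most $N$ from a sum of independent Bernoulli variables with means $\theta/(\theta+N+i)$, $0\le i<n$ (cf. Korwar and Hollander, 1973). The central limit theorem and dominated convergence complete the proof. □

*Proof (Proposition 1).* Let $P\sim\mathrm{DP}(\alpha)$. For each integer partition of $n$, consider the conditional probability, given $P$, that the ties among $X_1,\dots,X_n$ have these block sizes. These variables are multiples of the monomial symmetric functions of the weights. They are linearly independent, because the ranked weights have full support. Let $U_n$ be their span. For $h\in U_n$, Bayes' formula shows that the signed measure $h\cdot\mathrm{DP}(\alpha)$ has the form (3) with $N=n$.

Its marginals on $d$ cells vanish if $\mathbb E[h\prod_jP(A_j)^{u_j}]=0$ for all $|u|=n$ and all $\mathcal A$. The locations of the atoms are i.i.d. and independent of the weights, so each expectation is a polynomial of degree at most $n$ in $\alpha(\mathcal A)$. This imposes at most $(n+1)^{2d}$ linear conditions on $h$. The dimension of $U_n$ grows faster than any power of $n$, so a non-zero solution exists for large $n$.

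We use the following observation. A signed measure whose marginals have type $(\alpha(\mathcal A),n)$ and vanish on $n+1$ cells is zero. Indeed, these marginals determine its $n$th moment measure.

Choose non-zero $h_k\in U_{n_k}$, $k\ge1$, with vanishing marginals on $d_k$ cells, where $d_{k+1}>n_k$ and $\sup|h_k|\le2^{-k-1}$. By the observation, $n_k\ge d_k$. The prior $(1+\sum_kh_k)\cdot\mathrm{DP}(\alpha)$ is equivalent to $\mathrm{DP}(\alpha)$. Each marginal involves only finitely many $h_k$, so the prior is rationally conjugate.

Suppose that its rules had bounded degree. Its density is bounded above and below, so by (17) the base measure constructed in Sec. 4.4 is $\alpha$. By the proof of Theorem 3, all marginals would have type $(\alpha(\mathcal A),N)$ for one $N$. Take $l$ with $n_l\ge N$. The tail $\sum_{k>l}h_k$ then has marginals of type $(\alpha(\mathcal A),n_l)$ that vanish on $n_l+1$ cells, so it is zero. But on $n_{l+1}+1$ cells, its marginals are those of $h_{l+1}$, which do not all vanish. □

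## References

Abramov, S. A. (1989). Rational solutions of linear differential and difference equations with polynomial coefficients. *USSR Comput. Math. Math. Phys.*, **29**(6), 7–12.

Abramov, S. A. and Petkovšek, M. (2002). On the structure of multivariate hypergeometric terms. *Advances in Applied Mathematics*, **29**, 386–411.

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Annals of Statistics*, **2**, 1152–1174.

Blackwell, D. (1973). Discreteness of Ferguson selections. *Annals of Statistics*, **1**, 356–358.

Cai, D., Mitzenmacher, M., and Adams, R. P. (2018). A Bayesian nonparametric view on count-min sketch. *Advances in Neural Information Processing Systems*, **31**.

Connor, R. J. and Mosimann, J. E. (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. *J. Amer. Statist. Assoc.*, **64**, 194–206.

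Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics*, **7**, 269–281.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Annals of Probability*, **2**, 183–201.

Duarte, E., Marigliano, O., and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, **27**, 135–154.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, **1**, 209–230.

Griffiths, R. C. (1979). A transition density expansion for a multi-allele diffusion model. *Advances in Applied Probability*, **11**, 310–325.

Huh, J. (2014). Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, **5**, 1–17.

James, L. F., Lijoi, A., and Prünster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scandinavian Journal of Statistics*, **33**, 105–120.

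Khare, K. and Zhou, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Annals of Applied Probability*, **19**, 737–777.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Annals of Probability*, **1**, 705–711.

Lavine, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Annals of Statistics*, **20**, 1222–1235.

Lo, A. Y. (1991). A characterization of the Dirichlet process. *Statistics & Probability Letters*, **12**, 185–187.

Orbanz, P. (2009). Functional conjugacy in parametric Bayesian models. Manuscript, University of Cambridge.

Orbanz, P. (2010). Conjugate projective limits. arXiv:1012.0363.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, **25**, 855–900.

Sato, M., Shintani, T., and Muro, M. (1990). Theory of prehomogeneous vector spaces (algebraic part). *Nagoya Mathematical Journal*, **120**, 1–34.

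Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Annals of Statistics*, **10**, 1091–1099.
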